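# Convergence of Kernel Density Correlation Registration: An Elementary Proof for Gaussian Kernels and Counterexamples to the General Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Singh, Arora and Ahuja for Kernel Density Correlation (KDC) registration makes three claims for convex, non-decreasing kernel profiles: the energies converge, the maps converge, and the limit is a local minimum. We show that the second and third claims are false under these hypotheses, so the theorem cannot be proved as stated. We give a short proof of a corrected theorem. For any differentiable profile in this class, provided the iteration is well defined, the energies converge and all limit points are stationary. The maps converge if some limit point is isolated, which the original proof assumes. For the Gaussian kernel, on which the algorithm is built, we remove that assumption and prove convergence to a stationary point from every initial map. The proof uses neither the Łojasiewicz inequality nor Ax's transcendence theorem. Their place is taken by the fact that a Laurent series of the form $zf'(z)$ has no constant term.

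## 1. Introduction

KDC registration [1] aligns two images by minimizing a robust energy with an iteratively reweighted least squares (IRLS) algorithm. For a template of one pixel, this is the mean shift algorithm [2]. Each iteration lowers the energy. The difficulty in proving convergence is that the iterates might drift forever, in ever smaller steps, along a continuum of stationary points. The proof of Theorem 4.1 in [1] sets this possibility aside by assuming an isolated limit point, although the theorem has no such hypothesis. A similar finiteness hypothesis is made for mean shift in [3].

Two kinds of argument remove such assumptions for mean shift. The first bounds the length of the trajectory by the Łojasiewicz gradient inequality [4]. Yamasaki and Tanaka [5] treat analytic and suitable subanalytic kernels in this way, and also obtain rates.

The second shows that there is no continuum to drift along. In 2026, Wang used Ax's theorem [6] to prove that a homoscedastic Gaussian mixture has finitely many stationary points. Okuno [7] and Améndola and Rodriguez [8] describe this work and extend it to all Gaussian mixtures. Both kinds of argument import a substantial theorem. Ours is closest to the second, but asks only for *countably* many stationary points. This is enough for convergence, and can be proved directly from basic field theory and the inverse function theorem.

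This paper makes three contributions. Firstly, we recover the valid conclusions of the argument in [1] from a single chain of inequalities, without its matrix computations or its requirement of strict diagonal dominance. Secondly, we prove convergence for the Gaussian kernel without any isolation assumption. Finally, we show that "stationary point" cannot be improved to "local minimum", and that convexity of the profile alone does not make the maps converge.

Several ingredients are borrowed. The descent argument is the usual one for majorization algorithms, and the observation on limit sets is Ostrowski's [9]. The statement of our countability lemma follows from Kirby [10, Theorem 1.2 and Remark 3.4], who relies on Ax's theorem. The idea of counting nonsingular zeros also appears there. That a Jacobian has no residue goes back to Jacobi (see [11]), and the use of the trace is familiar from integration in finite terms [12]. What we add is the direct proof obtained by combining these devices.

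Section 2 defines the energy. Section 3 describes the algorithm and states the corrected theorem. Section 4 gives the two counterexamples. The proof of the theorem, which does not depend on Section 4, is in the Appendix.

## 2. Registration as Energy Minimization

Let $N_l,N_r\subset\mathbb Z^2$ be the finite pixel grids of the template and the target. Write $i\sim i'$ for horizontally or vertically adjacent pixels of $N_l$. This relation makes $N_l$ a connected graph.

**Definition 2.1 (KDC energy).** For a map $D:N_l\to\mathbb R^2$, let

$$E(D)=\kappa-\sum_{i\in N_l,\,j\in N_r}a_{ij}K_s\!\left(-\frac{\|D(i)-j\|^2}{\sigma_s^2}\right)+\alpha\sum_{i\sim i'}\left(1-e^{-\|D(i)-D(i')\|^2/\sigma_d^2}\right).\tag{1}$$

Here $\alpha,\sigma_s,\sigma_d>0$, and each adjacent pair is counted once. The coefficients $a_{ij}\ge0$, not all zero, are the values of the intensity kernel $K_I$, including the normalizing constant. The profile $K_s$ is convex, non-decreasing and differentiable on $(-\infty,0]$.

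Differentiability is implicit in [1], where the algorithm is defined through $K_s'$. By convexity, $K_s'$ is continuous. The Gaussian kernel is the case $K_s=\exp$.

We treat the data terms and the smoothness terms alike, and write

$$E(D)=\kappa+\sum_{t=1}^m\varphi_t(q_t(D)).\tag{2}$$

Each $q_t$ is a squared residual, $\|D(i)-j\|^2$ or $\|D(i)-D(i')\|^2$. Each $\varphi_t$ is concave, non-decreasing and continuously differentiable.

## 3. Variational Optimization Algorithm

Define the weights $w_t(X)=\varphi_t'(q_t(X))\ge0$. We write $w^d_{ij}$ for the data weights and $w^s_{ii'}$ for the smoothness weights. Concavity gives

$$E(D)-E(X)\le Q(D|X):=\sum_t w_t(X)\,\big(q_t(D)-q_t(X)\big).\tag{3}$$

At $D=X$, both sides vanish and have the same gradient. The algorithm of [1] is

$$D_{k+1}=\operatorname*{argmin}_D\,Q(D|D_k).\tag{4}$$

Equivalently, $D_{k+1}$ solves the linear system

$$\sum_j w^d_{ij}(D_k)\,(D(i)-j)+\sum_{i'\sim i}w^s_{ii'}(D_k)\,(D(i)-D(i'))=0,\qquad i\in N_l.\tag{5}$$

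The smoothness weights are positive and the grid is connected. Hence $Q(\cdot|X)$ is strictly convex if some data weight at $X$ is positive. Otherwise its minimizers are exactly the constant maps. We call the iteration *well defined* if the minimizer in (4) is unique at every step. This is automatic when $K_s'>0$.

**Theorem 3.1.** *Let $K_s$ be convex, non-decreasing and differentiable, and let the iteration (4) be well defined. Put $S_E=\{E(D_k)\}$ and $S_D=\{D_k\}$.*

*(a) $S_E$ is non-increasing and convergent. $S_D$ is bounded, $D_{k+1}-D_k\to0$, and every limit point of $S_D$ is a stationary point of $E$.*

*(b) If the set of limit points of $S_D$ has an isolated point, or is countable, then $S_D$ converges.*

*(c) If $K_s=\exp$, then $E$ has at most countably many stationary points. Hence $S_D$ converges to a stationary point for all images, bandwidths and initial maps.*

*Proof.* The proof is given in the Appendix.

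## 4. Counterexamples

Theorem 3.1 differs from Theorem 4.1 of [1] in two respects: it does not claim a local minimum, and it does not claim that $S_D$ converges for every profile. We show that neither claim holds.

### 4.1. A Limit That Is Not a Local Minimum

Take one template pixel and two target pixels, $(0,0)$ and $(1,0)$, with the same coefficient $a>0$. Let $K_s=\exp$ and $\sigma_s=\frac12$. At any point $(\frac12,y)$ the two weights are equal, so the iteration moves to $(\frac12,0)$ and stays there. However,

$$E(\tfrac12+x,0)=\kappa-2a\,e^{-1-4x^2}\cosh 4x=E(\tfrac12,0)-8ae^{-1}x^2+O(x^4).$$

The limit is therefore not a local minimum.

### 4.2. Maps That Do Not Converge

**Proposition 4.1.** *There are a positive, convex, continuously differentiable profile with $K_s'>0$, an intensity kernel, a $2\times2$ template, a target image and an initial map for which $S_D$ does not converge.*

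This kernel meets the hypotheses listed in Theorem 4.1 of [1]. We do not claim that it is a self-convolution, as in Definition 2.2 of [1]; the proof in [1] makes no use of that property. Non-convergent descent trajectories are known for general smooth energies [4]. To obtain one for (1), we use the familiar device of choosing the trajectory first and fitting the function to it.

*Proof.* Let $\sigma_s=\sigma_d=1$. We will fix a small $\alpha\in(0,1]$ and then a large starting index $k_0$. The constants in $O(\cdot)$ depend on neither. Number the template pixels $1,\dots,4$ cyclically. The maps will be

$$D_k=(s_k,\,n_k,\,-s_k,\,-n_k),\qquad n_k=k^{-1/2}\nu(\log k),\qquad \nu(\tau)=(4+\sin\tau,\;4).$$

Differentiating in $k$ shows that $n_{k+1}-n_k=O(k^{-3/2})$, and that both of its coordinates are at most $-\frac12(k+1)^{-3/2}$.

Pixel 1 has $a_{ij}>0$ only for the targets $0$, $(\pm10,0)$ and $(0,\pm10)$. Pixel 2 has $a_{ij}>0$ only for $j_1=(20,0)$, $j_2=(0,30)$ and $-j_1-j_2$. Pixels 3 and 4 use the respective negatives, with the same coefficients. By symmetry, it suffices to satisfy (5) at pixels 1 and 2. We abbreviate $s=s_k$, $s^+=s_{k+1}$, $n=n_k$ and $n^+=n_{k+1}$. The smoothness weights are $\beta_\pm=\alpha e^{-\|s\pm n\|^2}$.

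*Pixel 1:* For $r=\|s\|\in[\frac12,2]$, put $B=2\alpha e^{-r^2}$ and $P=800(50-r^2)$. Give the target $0$ the weight $30000-1200r^2-4r^4-B$. Give each of the other four targets $j$ the weight $(150-\|s-j\|^2)^2$. Expanding gives $\sum_j w^d_{1j}=P-B$ and $\sum_j w^d_{1j}\,j=Ps$, so (5) becomes

$$(P-B+\beta_-+\beta_+)\,s^+=Ps+(\beta_--\beta_+)\,n^+.\tag{6}$$

Define $s_k$ by (6), starting from $s_{k_0}=(1,0)$. Taylor expansion in $n$ yields

$$s^+-s=\frac{V(s,\log k)}{k}+O(k^{-2}),\qquad V(s,\tau)=\frac BP\Big[2\langle s,\nu\rangle\nu+\big(\|\nu\|^2-2\langle s,\nu\rangle^2\big)s\Big],\tag{7}$$

where $\nu=\nu(\tau)$.

We check by induction that $s_k$ stays in the closed first quadrant with $\frac12\le r\le2$. In this region $\beta_->\beta_+$, so (6) preserves the quadrant. Also $\langle s,\nu\rangle\ge\frac35r\|\nu\|$, so

$$\langle s,V\rangle=\frac BP\Big[r^2\|\nu\|^2+2(1-r^2)\langle s,\nu\rangle^2\Big]$$

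is positive for $r\le1$ and negative for $r\ge\sqrt3$. For large $k_0$, therefore, $r$ increases when $r\le1$, decreases when $r\ge\sqrt3$, and always changes by less than $\frac14$. This completes the induction.

Suppose that $s_k\to s_*$. Choose $\tau_0$ with $\nu(\tau_0)$ not parallel to $s_*$, so that $V(s_*,\tau_0)\ne0$. By (7), there are $c,\varepsilon>0$ such that the component of $s_{k+1}-s_k$ along this vector is at least $c/k$ whenever $|\log k-\tau_0-2\pi N|\le\varepsilon$ for a large integer $N$. The sum of $c/k$ over such a window tends to $2c\varepsilon$. This contradicts convergence.

*Pixel 2:* At step $k$, give the targets $j_1$, $j_2$ and $-j_1-j_2$ the weights $1+\xi_k$, $1+\eta_k$ and $1$. Then (5) becomes

$$(20\xi_k,\,30\eta_k)=(3+\xi_k+\eta_k)\,n^++h_k,\qquad h_k=(\beta_-+\beta_+)n^+-(\beta_--\beta_+)s^+.\tag{8}$$

For large $k$, this linear system determines $\xi_k,\eta_k=O(k^{-1/2})$.

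Let $\delta$ denote the forward difference in $k$. The vector $h_k/\alpha$ is a fixed smooth function of $(s,s^+,n,n^+)$ that vanishes when $n=n^+=0$. Its derivatives in $s$ and $s^+$ are thus $O(k^{-1/2})$. Since $\delta s_k=O(k^{-1})$ and $\delta n_k=O(k^{-3/2})$, we get $\delta h_k=O(\alpha k^{-3/2})$. Differencing (8) gives first $\delta\xi_k,\delta\eta_k=O(k^{-3/2})$, and then

$$(20\,\delta\xi_k,\,30\,\delta\eta_k)=3\,\delta n_{k+1}+O(\alpha k^{-3/2}+k^{-2}).$$

For small $\alpha$ and large $k_0$, both $\xi_k$ and $\eta_k$ therefore decrease to $0$. Meanwhile $\|n_k-j_1\|^2$ and $\|n_k-j_2\|^2$ increase strictly to $400$ and $900$, because $\delta\|n_k\|^2=O(k^{-2})$. By linear interpolation, each of the two weights is a positive, continuous, non-increasing function of the squared distance to its target.

*The kernel:* We have prescribed five positive, continuous, non-increasing functions of squared distance. Their domains are disjoint: $[\frac14,4]$, $[64,144]$, short closed intervals ending at $400$ and at $900$, and $[1200,1400]$. After multiplication by suitable positive constants, they are restrictions of one positive, continuous, non-increasing function $g$ on $[0,\infty)$ with exponential decay. Put $K_s(-x)=\int_x^\infty g$, and let the nonzero $a_{ij}$ be the reciprocals of the corresponding constants.

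These coefficients come from a pair of images. Let $K_I$ be a large multiple of $\max(1-|x|,0)$, with unit bandwidth, and give the template the intensities $0,10,0,20$. Offset the intensity of each listed target from that of its template pixel so as to obtain the required $a_{ij}$. Give all other target pixels the intensity $30$.

The weights are now exactly those prescribed. Hence $\{D_k\}_{k\ge k_0}$ is generated by (4), and it does not converge. ∎

## 5. Conclusions

The KDC convergence theorem needs two corrections. Its limit may fail to be a local minimum, even for the Gaussian kernel, and for a general convex profile there may be no limit. For the Gaussian kernel, the maps always converge to a stationary point. The reason is that a non-convergent trajectory would have uncountably many stationary limit points, whereas a constant-term computation shows that only countably many exist. This argument does not give the rates or the wider kernel classes of [5], or the finiteness results of [7, 8]. In return, it needs neither the Łojasiewicz inequality nor Ax's theorem.

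## Appendix

*Proof of Theorem 3.1.*

**Descent:** Projecting every $D(i)$ onto the convex hull of $N_r$ increases no $q_t$. By uniqueness, $D_{k+1}$ takes its values in this hull, so $S_D$ is bounded. By (3) and (4),

$$E(D_{k+1})-E(D_k)\le Q(D_{k+1}|D_k)\le Q(D|D_k)\quad\text{for all }D.\tag{9}$$

Taking $D=D_k$ shows that $S_E$ is non-increasing. It is bounded, so it converges.

Let $(D_k,D_{k+1})\to(X,Y)$ along a subsequence. In the limit, (9) gives $0\le Q(Y|X)\le Q(D|X)$ for all $D$. Since $Q(X|X)=0$, both $X$ and $Y$ minimize $Q(\cdot|X)$. In particular, $\nabla E(X)=0$. If some data weight at $X$ is positive, strict convexity gives $X=Y$. The remaining case cannot occur when $K_s'>0$, and we show at the end that it also gives $X=Y$. Hence $D_{k+1}-D_k\to0$, which proves (a).

**Convergence of $S_D$:** Suppose that $S_D$ does not converge. Let $X$ be any limit point and let $X'$ be another. The numbers $\|D_k-X\|$ cross each level $\rho\in(0,\|X'-X\|)$ infinitely often, in steps tending to zero. So there is a limit point at distance exactly $\rho$ from $X$. Thus $X$ is not isolated, and there are uncountably many limit points. This proves (b).

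**The Gaussian kernel:** Here $w_t=c_te^{u_t}$, where $u_t=-q_t(D)/\sigma_t^2$, each $c_t$ is a constant, and $\sigma_t\in\{\sigma_s,\sigma_d\}$. Let $\Lambda\subset\mathbb R$ be the countable field generated by the $c_t$ and $\sigma_t$.

A stationary point $D$ is the unique solution of the linear system (5) formed with its own weights. Thus $u$ determines $D$, and by Cramer's rule the coordinates of $D$ lie in $\Lambda(e^{u_1},\dots,e^{u_m})$. So do the $u_t$, which are polynomials over $\Lambda$ in those coordinates. Part (c) now follows from (a), (b) and the next lemma.

**Lemma A.1.** *Let $\Lambda\subset\mathbb R$ be a countable field. At most countably many $u\in\mathbb R^m$ have all their coordinates in the field $F=\Lambda(e^{u_1},\dots,e^{u_m})$.*

*Proof.* Take such a $u$ and put $z_i=e^{u_i}$. After one of finitely many reorderings, $z=(z_1,\dots,z_r)$ is a transcendence basis of $F$ over $\Lambda$. Then $F$ is a finite extension of $F_0=\Lambda(z)$. Every $u_i$ is algebraic over the countable field $F_0$, so it suffices to show that there are only countably many possibilities for $(u_1,\dots,u_r)$. We may assume $r\ge1$.

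In characteristic zero, a derivation extends uniquely to any finite extension. Extend $\theta_j=z_j\,\partial/\partial z_j$ from $F_0$ to a normal closure of $F$. By uniqueness, the $\theta_j$ preserve $F$, commute with each other, and commute with all automorphisms over $F_0$. Hence they commute with the trace $\operatorname{Tr}:F\to F_0$. We claim that

$$\Delta:=\det(\delta_{ij}-\theta_ju_i)_{i,j\le r}\ne0.\tag{10}$$

For $f\in F$, let $L(f)$ be the constant term of $\operatorname{Tr}f$, expanded in the field $\Lambda((z_1))\cdots((z_r))$ of iterated formal Laurent series. The map $L$ is additive, and $L(1)=[F:F_0]\ne0$. Moreover $L(\theta_jf)=0$, because $\theta_j$ multiplies each monomial by its exponent of $z_j$.

Now $\Delta-1$ is a signed sum of nonempty principal minors of $(\theta_ju_i)$. Each such minor is a sum of derivatives. For example, on the indices $1,\dots,p$,

$$\det(\theta_ju_i)_{i,j\le p}=\sum_{\pi\in S_p}\operatorname{sgn}(\pi)\;\theta_{\pi(1)}\Big(u_1\prod_{i=2}^p\theta_{\pi(i)}u_i\Big),$$

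since the terms containing $\theta_{\pi(1)}\theta_{\pi(i)}u_i$ cancel on exchanging $\pi(1)$ and $\pi(i)$. Therefore $L(\Delta)=L(1)\neq0$, which proves (10).

For $i\le r$, let $P_i(z,U)\in\Lambda[z,U]$ be the minimal polynomial of $u_i$ over $F_0$, with denominators cleared. Its roots are simple, so $b_i=\partial_UP_i(z,u_i)\ne0$. The point $(u_1,\dots,u_r)$ solves the system

$$P_i(e^{x_1},\dots,e^{x_r},x_i)=0,\qquad i=1,\dots,r.\tag{11}$$

Applying $\theta_j$ to $P_i(z,u_i)=0$ gives $z_j(\partial_{z_j}P_i)(z,u_i)=-b_i\,\theta_ju_i$. Hence the Jacobian matrix of (11) at this point has entries $b_i(\delta_{ij}-\theta_ju_i)$, and is nonsingular by (10). By the inverse function theorem, the point is an isolated solution. There are countably many systems (11) over $\Lambda$, and each has at most countably many isolated solutions. This proves the lemma. ∎

**Vanishing weights:** It remains to show that $X=Y$ in the descent step when every data weight vanishes at $X$. As minimizers of $Q(\cdot|X)$, the maps $X$ and $Y$ are then constant, with values $x$ and $y$, so their smoothness terms agree. Each data function $\varphi_t$ is concave with zero slope at $q_t(X)$, and so is maximal there. Since $E(Y)=E(X)$, it is also maximal at $q_t(Y)$.

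Normalize the data weights at $D_k$ to have sum one, and pass to a further subsequence along which they converge to numbers $p_{ij}$. Summing (5) over $i$ cancels the smoothness terms, and in the limit gives $y=\sum p_{ij}\,j$. If $x\ne y$, it follows that

$$\sum p_{ij}\|y-j\|^2<\sum p_{ij}\|x-j\|^2.$$

Thus some data term $t=(i,j)$ has $p_{ij}>0$ and $q_t(Y)<q_t(X)$. For large $k$ in the subsequence, $q_t(Y)<q_t(D_k)$ and $\varphi_t'(q_t(D_k))>0$. Concavity then gives $\varphi_t(q_t(Y))<\varphi_t(q_t(D_k))$, contradicting maximality. Hence $X=Y$, and the proof of Theorem 3.1 is complete. ∎
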